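# When Partial Freezing Helps in Transfer Learning for High-Dimensional Perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hard transfer freezes some weights of a source model and fits the others on target data. Can it outperform both the source model and the optimal learner that uses only target data? We answer this question in the perceptron model of Dhifallah and Lu. When the frozen set is random and the link is monotone, the answer is no, whatever algorithm trains the free weights. The best transfer rate then jumps from 0 to 1 at an explicit similarity. For general classification links, random freezing can beat both alternatives if and only if the single-task fixed-point curve folds back on itself. Choosing the frozen set changes the answer. For monotone links, freezing the largest source weights beats both alternatives at every positive similarity, unless one of them is already perfect, so the negative transfer phase disappears. This choice is optimal for rotation-equivariant learners, and a convex loss attains its exact performance.

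## I. Introduction

Freezing pretrained weights is one of the simplest forms of transfer learning. Dhifallah and Lu [1] analyzed it for two correlated perceptrons, with a random frozen set and a given convex loss. For least-squares regression, they proved that the best fraction of weights to freeze jumps from 0 to 1 as the tasks become more similar. For least-squares classification, their formulas sometimes favor an intermediate fraction.

The second finding suggests that partial freezing pools the information in the two tasks. It could also mean that freezing merely compensates for a poor loss. To separate these explanations, we optimize over the training algorithm, and then over the frozen set.

### A. Models and Learning Formulations

The target data are $(a_i,y_i)_{i\le n}$, with $a_i\in\mathbb R^p$ and $y_i=\varphi(a_i^\top\xi)$. The link $\varphi$ may be random, independently across samples. The source task supplies a vector $\widehat w_s$ with direction $s=\widehat w_s/\|\widehat w_s\|$. Given a *mask* $F\subset\{1,\dots,p\}$, the hard transfer formulation of [1] is
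$$
\min_{w\in\mathbb R^p}\ \frac1p\sum_{i=1}^n\ell(y_i;a_i^\top w)+\frac\lambda2\|w\|^2\quad\text{s.t.}\quad w_F=\widehat w_{s,F}. \tag{1}
$$
The frozen features enter (1) only through the outputs $o_i=a_{i,F}^\top s_F/\|s_F\|$, which can be computed once and stored. We take this property as the definition of freezing.

A *freezing learner* is any map, possibly randomized, from $F$, $\widehat w_{s,F}$ and $(y_i,o_i,a_{i,F^c})_{i\le n}$ to a nonzero vector $w$ such that $w_F$ is a multiple of $\widehat w_{s,F}$. It may know the model and use unlimited computation. It does not see the individual frozen features or the discarded source weights.

We call the learner *isotropic* if applying an orthogonal matrix $O$ to all free feature vectors changes its output to $(w_F,Ow_{F^c})$ in law. Formulation (1) is an isotropic freezing learner for every convex loss and every $\lambda>0$.

We measure performance by the *alignment*
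$$
\mathcal A(w)=\frac{(w^\top\xi)^2}{\|w\|^2\|\xi\|^2}.
$$
The generalization error of the best predictor of the form $\widehat\varphi(a^\top w)$ is a nonincreasing function of $\mathcal A(w)$. For sign labels it equals $\pi^{-1}\arccos\sqrt{\mathcal A(w)}$. Our two benchmarks are the alignment $c$ of the source vector and the target-only Bayes value $m_0(\alpha)$, where $\alpha=\lim n/p$ (see Section III).

### B. Main Contributions

*1) Optimal performance.* Theorem 1 bounds the alignment of freezing learners by the largest solution of one scalar equation. For monotone links, such as sign, logistic and ReLU, formulation (1) with an explicit convex loss attains the bound.

*2) Random masks.* For monotone links, no freezing learner with a random mask exceeds $\max(c,m_0)$ (Theorem 2). The jump found in [1] for least-squares regression therefore occurs for all these links once the learner is optimized. For arbitrary classification links, Theorem 3 gives a necessary and sufficient condition for this limitation.

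*3) Selected masks.* Freezing the largest source weights exceeds $\max(c,m_0)$ for every monotone link and all $c,m_0\in(0,1)$ (Theorem 4). We also find the exact exponential order of the best gain for weakly related tasks. In the least-squares setting of [1], the smallest weights are the ones to freeze. Doing so lowers the threshold from an arithmetic mean to a geometric mean (Proposition 1).

### C. Related Work

The closest works are [1] and the linear analyses [2], [3]. They evaluate specified estimators, with a frozen set that is fixed in advance or drawn at random. Our bounds apply to all freezing learners, and our masks may depend on the source estimate.

Fine-tuning only the small weights of a network was proposed in [4] and developed in [5]. The latter also proves that a small neuron of a two-layer network can learn an added teacher neuron. The heuristic of keeping the large weights belongs to these works. We prove its optimality in the present model and determine its effect on negative transfer.

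For a single task, the Bayes-optimal error was established in [6], and optimal losses were constructed in [7]–[9]. Our loss is the construction of [8], applied with an offset. Lemma 3 is a version of these single-task results that allows an observed offset. We prove it by standard means: the cavity method [10], [11], a weak Gaussian side channel as in [6], and Sudakov's argument for random projections [12].

### D. Organization

Section II lists the assumptions. Section III characterizes the optimal alignment, and Section IV describes the phase transitions. Section V contains the proofs, and Section VI concludes. The cavity argument is in the Appendix.

## II. Technical Assumptions

Limits of random variables are in probability as $p\to\infty$. The letters $N,N'$ denote independent standard Gaussian variables.

**Assumption 1 (Features and Source).** The $a_i$ are i.i.d. $\mathcal N(0,I_p)$ and independent of $(\xi,\widehat w_s,F)$, and $n/p\to\alpha>0$. The law of $(\xi,\widehat w_s)$ is invariant under simultaneous orthogonal transformations. Moreover, $\|\xi\|\to1$, $\|\widehat w_s\|\to R>0$ and $\xi^\top s\to\sqrt c$, with $c\in[0,1)$.

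In the model of [1], $c=\rho^2m_s$. Here $\rho\ge0$ is the correlation of the two teachers, and $m_s$ is the alignment of $\widehat w_s$ with the source teacher.

**Assumption 2 (Mask).** The mask is a function of $\widehat w_s$ and independent randomness. It satisfies $|F|/p\to\delta\in(0,1)$ and $\|s_F\|^2\to e$ for a constant $e$.

We call the mask *random* if it is independent of $(\xi,\widehat w_s)$. In that case $e=\delta$.

**Assumption 3 (Link).** The label $\varphi(N)$ is not independent of $N$.

We call the link *monotone* if $\varphi(z)=\varphi_0(z+\varepsilon)$, where $\varphi_0$ is nondecreasing and the independent noise $\varepsilon$ is zero or has a log-concave density.

## III. Sharp Asymptotic Analysis of Freezing Learners

### A. The Target-Only Benchmark

For $m\in[0,1)$, let $\omega=\sqrt m\,N$, $T=\omega+\sqrt{1-m}\,N'$ and $y=\varphi(T)$. Define
$$
K(m)=1-\frac{\mathbb E\operatorname{Var}(T\mid\omega,y)}{1-m},\qquad S(m)=\frac{\alpha K(m)}{1-m},\qquad
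\Phi_\alpha(m)=\int_0^m\frac{\alpha K(t)-t}{2(1-t)}\,dt. \tag{2}
$$
Let $m_0=m_0(\alpha)$ be the maximizer of $\Phi_\alpha$, when it is unique. For a monotone link, Lemma 1 below shows that $m_0$ is the unique root of $\alpha K(m)=m$. If there is no root, then $\Phi_\alpha$ is increasing and we set $m_0=1$.

Suppose that the labels take finitely many values, $\varphi$ is almost everywhere continuous, and $\xi\sim\mathcal N(0,I_p/p)$. Then $\Phi_\alpha$ is, up to a constant, the replica potential of [6]. When its maximizer is unique, [6, Theorem 2] gives $|\xi^\top\xi'|\to m_0$, where $\xi'$ is a posterior sample given the target data. Any unit vector $w$ computed from those data satisfies
$$
\mathbb E(w^\top\xi)^{2k}\le\big(\mathbb E(\xi^\top\xi')^{2k}\big)^{1/2}\to m_0^k\quad\text{for every }k.
$$
Hence no target-only learner has alignment above $m_0+o_P(1)$. We use this fact only to interpret $m_0$. For other links the same formula serves as our benchmark.

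### B. Asymptotic Predictions

Define
$$
\sigma^2=(1-c)\delta,\qquad v=1-c+c\,\frac{1-e}{1-\delta},\qquad \Psi(S)=\sigma^2+\frac{(1-\delta)v}{1+vS}. \tag{3}
$$
The quantity $\sigma^2$ is the teacher energy in the frozen block that the source fails to explain. The quantity $v/p$ is the teacher energy per free coordinate. Consider the equation
$$
1-m=\Psi(S(m)),\qquad m\in[0,1). \tag{4}
$$
By continuity, it has a largest solution $m^+$.

**Theorem 1 (Optimal Hard Transfer).** *Let Assumptions 1–3 hold.*

*(a) If the mask is random or the learner is isotropic, every freezing learner satisfies $\mathcal A(w)\le m^++o_P(1)$.*

*(b) If the link is monotone, (4) has a unique solution $m$. For $c>0$, there are a convex loss and a $\lambda>0$ for which the solution of (1) satisfies $\mathcal A\to m$. For $c=0$, the same holds with the frozen block set to zero.*

To describe the loss, put $V=1-m-\sigma^2$ and
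$$
\psi(y,\omega)=\frac{\mathbb E[T\mid\varphi(T)=y]-\omega}{1-m},\qquad T\sim\mathcal N(\omega,1-m).
$$
Define $\ell_*(y;\cdot)$, up to a constant, by
$$
\ell_*'\big(y;\,\omega+V\psi(y,\omega)\big)=-\psi(y,\omega),\qquad\omega\in\mathbb R. \tag{5}
$$
For $c>0$, part (b) uses $\ell(y;t)=\ell_*(y;\sqrt c\,t/R)$ and $\lambda=c/(R^2v)$. For $c=0$, it uses $\ell_*$ and $\lambda=1/v$.

## IV. Phase Transitions

### A. Random Masks

**Theorem 2 (All or Nothing).** *Let the link be monotone and the mask random, and let $m(\delta)$ be the optimal alignment in Theorem 1. Then $m(0+)=m_0$ and $m(1-)=c$. The function $m(\delta)$ is strictly monotone if $c\ne m_0$, and constant if $c=m_0$.*

In the model of [1], the best transfer rate is therefore
$$
\delta^\star=\begin{cases}0,&\rho<\rho_c,\\ 1,&\rho>\rho_c,\end{cases}\qquad\text{where}\quad \rho_c=\sqrt{m_0(\alpha)/m_s}. \tag{6}
$$
If the source is trained optimally at sample ratio $\alpha_s$, this becomes $\rho_c=\sqrt{m_0(\alpha)/m_0(\alpha_s)}$.

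**Remark 1.** Taking $c=0$ and $\delta\to0$ shows that convex learners using no source information come arbitrarily close to $m_0$. Thus, whenever random freezing improves on the source model, a better loss with no transfer does better still. The interior optimal rates that occur in [1] are a consequence of fixing the learner.

For general links, the outcome is decided by the curve $\bar\alpha(m)=m/K(m)$. This is the sample ratio at which $m$ is a stationary point of $\Phi_\alpha$.

**Theorem 3 (Dichotomy for Classification).** *Let the labels take finitely many values and let the mask be random. Consider the values of $\alpha$ at which $m_0$ is unique, which are all but countably many.*

*(a) If $\bar\alpha$ is nondecreasing on $(0,1)$, then for all $\alpha,c,\delta$, every freezing learner satisfies $\mathcal A\le\max(c,m_0)+o_P(1)$.*

*(b) Otherwise, there are $\alpha,c,\delta$ and a freezing learner whose alignment converges to a limit strictly above $\max(c,m_0)$.*

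A fold in $\bar\alpha$ is the mechanism behind first-order transitions of the learning curve. An example of case (b) is
$$
\varphi(z)=\operatorname{sign}\big((|z|-t_1)(|z|-t_2)\big),\qquad 0<t_1<1<t_2,\quad t_1\exp(-t_1^2/2)=t_2\exp(-t_2^2/2).
$$
Given either label, $z\sim\mathcal N(0,1)$ has mean 0 and variance 1. Identity (8) below then gives $K(0)=K'(0)=0$, so $\bar\alpha(0+)=\infty$.

### B. Freezing the Largest Weights

Let $M(\delta)$ be the solution of (4) when $F$ consists of the $\lfloor\delta p\rfloor$ entries of $\widehat w_s$ of largest magnitude. Since $s$ is uniform on the sphere, this mask has
$$
e=e(\delta)=\mathbb E[N^2\mathbf 1_{|N|>t}],\qquad\text{where }\ \mathbb P(|N|>t)=\delta. \tag{7}
$$

**Theorem 4 (No Negative Transfer Phase).** *Let the link be monotone, with $m_0<1$ and $0<c<1$.*

*(a) At each rate $\delta$, $M(\delta)$ is the best alignment over all masks and all isotropic freezing learners. It is attained by (1) with a convex loss.*

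*(b) $M$ attains its maximum at some $\delta^\star\in(0,1)$, and $M(\delta^\star)>\max(c,m_0)$.*

*(c) As $c\to0$ with $\alpha$ and $\varphi$ fixed, both $\delta^\star$ and the gain $M(\delta^\star)-m_0$ are of the form*
$$
\exp\Big(-\frac{(1+o(1))\,m_0}{2c\,(1-m_0)^2}\Big).
$$

The threshold (6) thus moves to $\rho=0$, where the gain vanishes faster than any power of $\rho$. At moderate similarity the gain is substantial. For $\varphi(z)=z$ we have $K\equiv1$, and (4) is a quadratic equation. With $\alpha=c=1/2$, a random mask gives alignment $1/2$ at every rate, while freezing the largest quarter of the weights gives about $0.598$.

### C. Least-Squares Regression

Alignment ignores the scale of $w$. The regression setting of [1, Proposition 1] does not, and this changes the best mask.

In that setting the teachers have unit norm, both tasks use the squared loss with $\lambda=0$, and $\alpha,\alpha_s>1$. The test error is $\mathbb E(y-a^\top w)^2$. Assume $\beta=\mathbb E[N\varphi(N)]>0$ and $\nu=\mathbb E\varphi(N)^2-\beta^2\in(0,\infty)$, and put
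$$
\kappa_t=\frac{\nu}{\beta^2(\alpha-1)},\qquad\kappa_s=\frac{\nu}{\beta^2(\alpha_s-1)}.
$$
The threshold of [1] for random masks is the arithmetic mean of $1-\kappa_t$ and $1+\kappa_s$.

**Proposition 1 (Best Mask for Least Squares).** *At each rate, the limiting test error is minimized by freezing the weights of smallest magnitude. Some mask improves on no transfer if and only if*
$$
\rho^2>(1-\kappa_t)(1+\kappa_s).
$$
*In that case the optimal rate is unique and lies in $(0,1)$. If the threshold for $\rho$ lies in $(0,1)$, the optimal rate vanishes like the square root of the distance to it.*

For the ReLU example in [1, Fig. 2(b)], $\kappa_t=1$ and $\kappa_s=1/3$. The threshold drops from $2/3$ to $0$.

## V. Technical Details

### A. Technical Tools

**(T1) Gaussian channel identities [13], [14].** Let the vector $X$ have finite moments of all orders, and let $Y$ be side information. Let $H_\gamma=\sqrt\gamma X+\zeta$, with $\zeta$ an independent standard Gaussian vector, and let $C_\gamma=\operatorname{Cov}(X\mid Y,H_\gamma)$. Then
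$$
\frac d{d\gamma}I(X;H_\gamma\mid Y)=\frac12\mathbb E\operatorname{tr}C_\gamma,\qquad\frac d{d\gamma}\mathbb E\operatorname{tr}C_\gamma=-\mathbb E\operatorname{tr}C_\gamma^2.
$$

**(T2) Variance bound [15].** A density proportional to a log-concave function times the $\mathcal N(\omega,\tau)$ density has variance at most $\tau$.

For a monotone link and $T\sim\mathcal N(\omega,\tau)$, the law of $T$ given $\varphi(T)$ has this form or is a point mass. Indeed, the level sets of $\varphi_0$ are intervals or points, and convolution preserves log-concavity.

**(T3) Stability of posteriors.** Let $P_p,P_p'$ be laws of a pair $(W,Y)$ whose total variation distance tends to zero. Suppose that every moment of $W$ stays bounded under both. Then the two conditional means of $W$ given $Y$ differ by $o_P(1)$, and so do the two conditional variances.

To see this, let $|f|\le1$ and let $r,r'$ be the two conditional means of $f(W)$. The variable $\operatorname{sign}(r-r')(f(W)-r')$ has mean $\mathbb E_P|r-r'|$ under $P$ and mean zero under $P'$. Hence $\mathbb E_P|r-r'|\le4\,\mathrm{TV}(P,P')$. Now truncate $W$ and $W^2$.

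### B. Properties of the Scalar Equation

**Lemma 1.** *$K$ is locally Lipschitz on $[0,1)$, takes values in $[0,1]$, and is positive on $(0,1)$. It is nonincreasing for monotone links. For finitely many labels, $\Phi_\alpha(m)=\alpha I(y;\omega)+\frac12(m+\log(1-m))$.*

*Proof.* Observing $\omega$ is equivalent to observing $T$ through a Gaussian channel with $\gamma=m/(1-m)$. Let $D=\operatorname{Var}(T\mid\omega,y)$. Then $K=1-(1+\gamma)\mathbb ED$, and (T1) gives
$$
\frac{dK}{d\gamma}=(1+\gamma)\,\mathbb ED^2-\mathbb ED. \tag{8}
$$
This derivative is locally bounded. For a monotone link it is nonpositive, because $D\le1/(1+\gamma)$ by (T2).

Next, $(1-m)K=\mathbb E(\mathbb E[T-\omega\mid\omega,y])^2\in[0,1-m]$. If this vanishes at some $m\in(0,1)$, then for every Borel set $B$,
$$
(1-m)\,\partial_\omega\mathbb P(y\in B\mid\omega)=\mathbb E[(T-\omega)\mathbf 1_{y\in B}\mid\omega]=0.
$$
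Gaussian convolution is injective, so this contradicts Assumption 3.

Finally, $I(y;\omega)=I(T;\omega)-I(T;\omega\mid y)$. By (T1), its derivative in $m$ is $K/(2(1-m))$. ∎

Put $u=(1-\delta)v$ and $\eta=\sqrt{ce}$, so that $\eta^2+u+\sigma^2=1$. In the variable $V=1-m-\sigma^2$, equation (4) reads
$$
H(V):=\frac Vu+\frac\alpha{1-\delta}\,\frac V{V+\sigma^2}\,K(1-\sigma^2-V)=1,\qquad V\in[0,u]. \tag{9}
$$

**Lemma 2.** *For a monotone link, (4) has a unique solution $m$, and $m>0$. For each $m'\in[0,1)$,*
$$
m>m'\iff\Psi(S(m'))<1-m'. \tag{10}
$$
*Moreover, (5) defines a convex loss whose derivative is $\sigma^{-2}$-Lipschitz.*

*Proof.* By Lemma 1, $H$ is continuous and strictly increasing on $[0,1-\sigma^2]$, with $H(0)=0$ and $H(u)>1$. This proves the first claim.

If $m'\ge1-\sigma^2$, both sides of (10) are false. Otherwise, both are equivalent to $H(1-m'-\sigma^2)>1$.

Let $\tau=1-m$. Differentiating the posterior mean gives $\partial_\omega\psi=\operatorname{Var}(T\mid\omega,y)/\tau^2-1/\tau$, which lies in $[-1/\tau,0]$ by (T2). Thus $\omega\mapsto\omega+V\psi$ is an increasing bijection of $\mathbb R$ with slope at least $\sigma^2/\tau$. It follows that $\ell_*''\in[0,\sigma^{-2}]$. ∎

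### C. Precise Analysis of Freezing Learners

*1) Reduction to a model with offsets.* Let $d=p-|F|$ and
$$
\eta_p=\xi_F^\top s_F/\|s_F\|,\qquad\sigma_p^2=\|\xi_F\|^2-\eta_p^2,\qquad u_p=\|\xi_{F^c}\|^2.
$$
Given $\widehat w_s$, $F$, $\xi^\top s$ and $\|\xi\|$, the vector $\xi-(\xi^\top s)s$ is uniform on a sphere in $s^\perp$. Its squared norm on $F$ tends to $(1-c)\delta$, and its component along $s_F/\|s_F\|$ tends to zero. Hence $(\eta_p,\sigma_p^2,u_p)\to(\eta,\sigma^2,u)$.

Condition on $F$, $\widehat w_{s,F}$, $\xi_F$ and $u_p$. Write $x=\xi_{F^c}$, and in the rest of this subsection and the Appendix write $a_i\in\mathbb R^d$ for the free features. Then
$$
y_i=\varphi(T_i),\qquad T_i=\eta_po_i+a_i^\top x+\sigma_pg_i, \tag{11}
$$
where $o_i,a_i,g_i$ are independent standard Gaussians and $g_i$ is unobserved.

For a random mask, $x$ is conditionally uniform on the sphere of radius $\sqrt{u_p}$. For an isotropic learner, the law of the alignment does not depend on the direction of $x$, so we may again take it uniform. By passing to almost surely convergent subsequences, it suffices to treat (11) with deterministic convergent parameters.

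*2) Passing to a Gaussian prior.* Write $x=r\sqrt{u_p}\,\theta$, with $\theta$ uniform on the unit sphere. Let $P_r$ be the law of $\theta$, the data and the learner's randomness. The model above is $P_1$, and the prior $\mathcal N(0,u_pI_d/d)$ gives a mixture of the $P_r$.

By data processing,
$$
\mathrm{KL}(P_1\|P_r)\le\frac{nu_p(r-1)^2}{2\sigma_p^2}.
$$
This is bounded on the set $|r-1|\le d^{-1/2}$, whose mixture weight is bounded below. Suppose that events $B_p$ have vanishing probability under the mixture. Then $P_{r_p}(B_p)\to0$ for some $r_p$ in that set, and so
$$
P_1(B_p)\le\frac{\mathrm{KL}(P_1\|P_{r_p})+\log2}{\log(1/P_{r_p}(B_p))}\to0.
$$
Under the mixture $r\to1$, so using $x$ or $\sqrt{u_p}\,\theta$ in the alignment makes no asymptotic difference. We may therefore work with the Gaussian prior.

**Lemma 3 (Posterior Mean with Offsets).** *In (11), let $x\sim\mathcal N(0,u_pI_d/d)$. There is a sequence $\epsilon_p\to0$ with the following properties. Let $\mathcal D$ consist of $(y_i,o_i,a_i)_{i\le n}$ and $h=\sqrt{\epsilon_pd}\,x+\zeta$, where $\zeta$ is independent standard Gaussian noise. Put $\mu=\mathbb E[x\mid\mathcal D]$ and $C=\operatorname{Cov}(x\mid\mathcal D)$.*

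*(i) $\mathbb E\operatorname{tr}C^2\to0$.*

*(ii) The distance from $\eta^2+\|\mu\|^2$ to the solution set of (4) tends to zero.*

*(iii) If the link is monotone and $\eta_p'\to\eta$, then the minimizer $\widehat x$ of*
$$
J(w)=\frac1p\sum_i\ell_*(y_i;\eta_p'o_i+a_i^\top w)+\frac{\|w\|^2}{2v}
$$
*satisfies $\|\widehat x-\mu\|\to0$.*

The proof is in the Appendix.

*3) Proof of Theorem 1.* Normalize the learner's output to a unit vector $(w_0,w)$, where $w_0$ is its coefficient on $s_F/\|s_F\|$ and $w$ is its free block. The alignment is $(w_0\eta+w^\top x)^2+o_P(1)$. By (i),
$$
\mathbb E(w^\top(x-\mu))^2\le\mathbb E\|C\|_{\rm op}\to0.
$$
The Cauchy–Schwarz inequality gives $\mathcal A\le\eta^2+\|\mu\|^2+o_P(1)$, and (ii) proves part (a).

For (b), multiply the solution of (1) by $\sqrt c/R$. Its frozen coefficient becomes $\eta_p'=\sqrt c\,\|\widehat w_{s,F}\|/R\to\eta$, and its free block minimizes $J$. When $c=0$, use $\eta_p'=0$ directly. By (i) and (iii), both $\widehat x^\top x$ and $\|\widehat x\|^2$ equal $\|\mu\|^2+o_P(1)$. By (ii) and Lemma 2, the alignment tends to $m$. ∎

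### D. Random Masks

Here $v=1$. Put $G=S/(1+S)$. Equation (4) becomes
$$
\delta(m-c)=(1-\delta)\big(G(m)-m\big),\qquad G(m)-m=\frac{(1-m)(\alpha K(m)-m)}{1-m+\alpha K(m)}. \tag{12}
$$

*Proof of Theorem 2.* By Lemma 1, $G(m)-m$ has the sign of $m_0-m$. Thus (12) forces $m(\delta)$ to lie strictly between $c$ and $m_0$, unless all three coincide.

Uniqueness makes $m(\delta)$ continuous. If $c\ne m_0$, then (12) determines $\delta$ from $m$, so $m(\delta)$ is injective and hence strictly monotone. As $\delta\to1$, (12) gives $m\to c$. As $\delta\to0$, it gives $G(m)-m\to0$, which for $m$ between $c$ and $m_0$ forces $m\to m_0$. ∎

*Proof of Theorem 3.* By Lemma 1, $I(y;\omega)$ is bounded and strictly increasing in $m$, and $\Phi_\alpha(1-)=-\infty$. The function $\alpha\mapsto\max\Phi_\alpha$ is convex, and distinct maximizers give distinct subgradients. So the maximizer is unique outside a countable set. Note also that $\Phi_\alpha'(m)$ and $G(m)-m$ both have the sign of $\alpha-\bar\alpha(m)$.

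(a) Suppose $m^+>c$. Then (12) gives $\bar\alpha(m^+)<\alpha$. Since $\bar\alpha$ is nondecreasing, $\Phi_\alpha'>0$ on $(0,m^+]$, so $m^+<m_0$. Now apply Theorem 1(a).

(b) We first find $\alpha$ and $c$ with $m_0<c<G(c)$. Since $\bar\alpha$ is not nondecreasing, there is $m_1\in(0,1)$ with
$$
\bar\alpha(m_1)>\alpha_*:=\inf_{[m_1,1)}\bar\alpha\ \ge m_1.
$$
Choose $m_2>m_1$ and $\epsilon>0$ such that $\bar\alpha\ge\alpha_*+\epsilon$ on $[m_1,m_2]$. Then
$$
\sup_{[m_2,1)}\Phi_{\alpha_*}=\Phi_{\alpha_*}(m_2)<\Phi_{\alpha_*}(m_1).
$$
Boundedness of $I(y;\omega)$ implies that $\Phi_\alpha-\Phi_{\alpha_*}\to0$ uniformly as $\alpha\to\alpha_*$. We can therefore choose $\alpha\in(\alpha_*,\alpha_*+\epsilon)$ with a unique maximizer $m_0<m_2$. By the definition of $\alpha_*$, some $c\ge m_1$ has $\bar\alpha(c)<\alpha$. Necessarily $c>m_2$, so $m_0<c<G(c)$.

Now choose $\delta$ close enough to 1 that $G(\delta c)>c$. In (11) we have $\eta^2=\delta c$ and $u=1-\delta$. Let $f(y,o)=\mathbb E[T-\eta o\mid y,o]$, computed at the limiting parameters, and set
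$$
w=\frac1n\sum_if(y_i,o_i)a_i.
$$
Write $K=K(\delta c)$. At the limiting parameters, $\mathbb Ef^2=(1-\delta c)K$ and $\mathbb E[f\,a^\top\theta]=\sqrt u\,K$.

The law of $(o,a^\top\theta,T)$ is a nondegenerate Gaussian whose density ratio to its limit tends to 1 in $L^2$. Since $f$ has all moments, the law of large numbers applies. The components of $a_i$ orthogonal to $\theta$ are independent of $f(y_i,o_i)$. Hence
$$
w^\top\theta\to\sqrt u\,K,\qquad\|w-(w^\top\theta)\theta\|^2\to u(1-\delta c)K/\alpha.
$$
So $(w^\top\theta)^2/\|w\|^2\to G(\delta c)$. Rescale $w$ to squared norm $uG(\delta c)$, and give the frozen direction the coefficient $\eta$. The alignment tends to $\delta c+(1-\delta)G(\delta c)>c>m_0$. ∎

### E. Freezing the Largest Weights

*Proof of Theorem 4.* (a) At a given rate, the largest entries maximize $e$ and hence minimize $v$. Since $\Psi$ increases with $v$, (10) shows that they maximize the solution of (4). Theorem 1 completes the argument.

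(b) Write $\Psi_\delta$ for (3) with the mask (7), and put $b=1-c$. Then $b\le v\le1$, $e'(\delta)=t^2$ and $u'(\delta)=-b-ct^2$. Differentiating $\Psi_\delta(S)=b\delta+(1-\delta)u/(1-\delta+uS)$ gives
$$
\partial_\delta\Psi_\delta(S)=b-\frac{v^2S+b+ct^2}{(1+vS)^2}. \tag{13}
$$
Let $S_0=S(m_0)=m_0/(1-m_0)$. As $\delta\to0$, we have $\Psi_\delta(S_0)\to1-m_0$. At the same time $t\to\infty$, so (13) tends to $-\infty$. By (10), $M(\delta)>m_0$ for all small $\delta$.

As $\delta\to1$, we have $v=b+c\,\mathbb E[N^2\mid|N|\le t]\to b$. Since $S(c)>0$,
$$
\Psi_\delta(S(c))-b=(1-\delta)\Big(\frac v{1+vS(c)}-b\Big)<0
$$
for $\delta$ near 1. By (10), $M(\delta)>c$ there.

We also have $\Psi_\delta(S)\ge\max(u,b)/(1+S)$. Substituting this into (4) gives $M-\alpha K(M)\le\min(1-u,c)$. Since $K$ is nonincreasing and $1-u=b\delta+ce\le e$, it follows that
$$
M(\delta)\le m_0+\min\big(e(\delta),c\big). \tag{14}
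$$
Thus $M(0+)=m_0$, while (4) gives $M(1-)=c$. The continuous function $M$ exceeds the larger of its endpoint limits somewhere, which proves (b).

(c) Put $M^\star=M(\delta^\star)$ and $S^\star=S(M^\star)$. By (10), $\Psi_\delta(S^\star)\ge1-M^\star$ for every $\delta$, with equality at $\delta^\star$. So (13) vanishes at $(\delta^\star,S^\star)$.

As $c\to0$, $v\to1$ uniformly in $\delta$, and $S^\star\to S_0$ by (b) and (14). The corresponding threshold $t^\star$ therefore satisfies
$$
c\,(t^\star)^2\to\Lambda:=S_0(1+S_0)=\frac{m_0}{(1-m_0)^2}.
$$
Both $\log\delta^\star$ and $\log e(\delta^\star)$ are asymptotic to $-(t^\star)^2/2$. This proves the claim for $\delta^\star$ and, by (14), the upper bound on the gain.

For the lower bound, fix $\epsilon>0$ and choose $\delta$ with $ct^2=(1+\epsilon)\Lambda$. For small $c$, the derivative (13) at $S_0$ is at most $-\epsilon m_0/2$ throughout $(0,\delta]$. Hence
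$$
\Psi_\delta(S_0)\le1-m_0-\epsilon m_0\delta/2.
$$
The function $\Psi_\delta$ is 1-Lipschitz, and $S$ is Lipschitz near $m_0$. So (10) gives $M(\delta)\ge m_0+\epsilon'\delta$, with $\epsilon'>0$ independent of $c$. Finally, $\log\delta\sim-(1+\epsilon)\Lambda/(2c)$, and $\epsilon$ is arbitrary. ∎

### F. Least-Squares Regression

*Proof of Proposition 1.* The source solution in [1, Section VI] gives $R^2=\beta^2(1+\kappa_s)$ and $c=\rho^2/(1+\kappa_s)$. By the limits in Section V-C,
$$
\|\widehat w_{s,F}-\beta\xi_F\|^2\to D:=\beta^2\big[\Gamma e+(1-c)\delta\big],\qquad\Gamma=\frac{(1+\kappa_s-\rho)^2}{1+\kappa_s}>0.
$$
The error $w_{F^c}-\beta\xi_{F^c}$ is the least-squares coefficient vector for the residuals
$$
r_i=y_i-a_{i,F}^\top\widehat w_{s,F}-\beta a_{i,F^c}^\top\xi_{F^c}.
$$
Rotate the free design to $[z,\mathbf G]$, where $z$ is its column along $\xi_{F^c}$. Then $\mathbf G$ is independent of $(z,r)$, while $\|r\|^2/n\to\nu+D$ and $z^\top r/n\to0$.

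The coefficient of $z$ is $z^\top Pr/z^\top Pz$, where $P$ projects off the uniformly random range of $\mathbf G$. It therefore tends to zero. The remaining coefficients have squared norm $\|\mathbf G^+r\|^2+o_P(1)$, which tends to $(\nu+D)(1-\delta)/(\alpha-1+\delta)$ by the inverse Wishart trace formula.

The test error $\nu+\|w-\beta\xi\|^2$ thus tends to $\alpha(\nu+D)/(\alpha-1+\delta)$. Its excess over the no-transfer value $\alpha\beta^2\kappa_t$ is
$$
\alpha\beta^2\,\frac{\Gamma e-\Delta\delta}{\alpha-1+\delta},\qquad\Delta=\kappa_t-1+c. \tag{15}
$$
This increases with $e$, so the smallest weights are optimal. For them, $\delta=\mathbb P(|N|\le t)$ and $e=\mathbb E[N^2\mathbf 1_{|N|\le t}]$. The derivative of (15) in $\delta$ has the sign of
$$
\Gamma\big[t^2(\alpha-1+\delta)-e\big]-\Delta(\alpha-1).
$$
The bracket has derivative $2t(\alpha-1+\delta)$ in $t$, so it increases strictly from 0 to $\infty$. If $\Delta\le0$, no rate helps. If $\Delta>0$, there is a unique interior minimizer, and (15) is negative there.

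The condition $\Delta>0$ is the stated inequality. As $\Delta\downarrow0$, the minimizer has $t^2\sim\Delta/\Gamma$, so $\delta^\star\sim\sqrt{2\Delta/(\pi\Gamma)}$. ∎

## VI. Conclusion

For monotone links, random freezing can at best reproduce the better of the source model and the optimal target-only model. For classification links, it can do more exactly when the single-task fixed-point curve folds. Freezing the largest weights avoids this limitation because the remaining coordinates carry less than their share of the teacher's energy. With that mask and a suitable convex loss, transfer is beneficial at every positive similarity, although the gain is exponentially small for nearly unrelated tasks.

## VII. Appendix: Proof of Lemma 3

Write $X\approx Y$ if $X-Y\to0$ in probability. The scalar variables in Parts A–C have bounded moments of every order. For them, $\approx$ implies convergence in every $L^r$ and is preserved by conditional expectation.

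### A. Concentration of Overlaps

Let $\mathcal D_-$ be $\mathcal D$ without the first sample, with posterior mean $\mu_-$ and covariance $C_-$. As a function of the side-channel parameter $\epsilon$, (T1) gives
$$
\int_0^{d^{-1/2}}\mathbb E\big(\operatorname{tr}C^2+\operatorname{tr}C_-^2\big)\,d\epsilon\le2u_p/d.
$$
Choose $\epsilon_p\le d^{-1/2}$ at which the integrand is at most $2u_pd^{-1/2}$. This proves (i).

Let $\bar x=x-\mu_-$, and let $\bar x'$ be a conditionally independent copy given $\mathcal D_-$. Then
$$
\mathbb E(\bar x^\top\bar x')^2=\mathbb E\operatorname{tr}C_-^2\to0,\qquad\mathbb E(\mu_-^\top\bar x)^2\le\mathbb E\big[\|\mu_-\|^2\|C_-\|_{\rm op}\big]\to0.
$$
Since $\|x\|^2\approx u$, we obtain
$$
\|\bar x\|^2\approx u-\|\mu_-\|^2\approx U:=(u-\|\mu_-\|^2)_+,\qquad\bar x^\top\bar x'\approx0. \tag{16}
$$
The same argument gives $\operatorname{tr}C\approx u-\|\mu\|^2$.

### B. Adding One Sample

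Let $\mathcal G=(\mathcal D_-,a_1,o_1)$, and define
$$
Z=a_1^\top\bar x,\qquad\omega=\eta_po_1+a_1^\top\mu_-,\qquad W=T_1-\omega=Z+\sigma_pg_1,\qquad\tau=U+\sigma^2.
$$
Given $(\mathcal D_-,\bar x,\bar x')$, the pair $(a_1^\top\bar x,a_1^\top\bar x')$ is Gaussian with covariance $\approx UI_2$, by (16). Expanding the mean square difference therefore gives
$$
\mathbb E[f(Z)\mid\mathcal G]\approx\mathbb E_Nf(\sqrt U N)
$$
for every bounded continuous $f$.

Let $k_p$ be the $\mathcal N(0,\sigma_p^2)$ density, and set $f_j(t)=\mathbb E[Z^jk_p(t-Z)\mid\mathcal G]$ for $j=0,1,2$. Each $f_j(t)$ is $\approx$ its value when $Z\sim\mathcal N(0,U)$ and $\sigma_p=\sigma$. By bounded convergence, this also holds in $L^1$ on compact intervals.

Now $f_0$ is the density of $W$ given $\mathcal G$, and it is uniformly bounded. Its Gaussian counterpart is bounded below on compact sets, and $W$ is tight. We may thus substitute $t=W$ in the ratios $f_j/f_0$. We obtain
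$$
\mathrm{TV}\big(\mathrm{Law}(W\mid\mathcal G),\mathcal N(0,\tau)\big)\approx0,\qquad\mathbb E[Z\mid\mathcal G,W]\approx\frac U\tau W,\qquad\operatorname{Var}(Z\mid\mathcal G,W)\approx\frac{U\sigma^2}\tau. \tag{17}
$$

Bayes' formula and the Cauchy–Schwarz inequality also give
$$
\|\mathbb E[\bar x\mid\mathcal G,W]\|^2\le\|C_-\|_{\rm op}\|k_p\|_\infty/f_0(W).
$$
The factor $1/f_0(W)$ is tight, because $\mathbb P(f_0(W)\le\epsilon,\ |W|\le B)\le2B\epsilon$. So the left side tends to zero. The label $y_1$ is independent of $x$ given $(\mathcal G,W)$, and therefore
$$
\|\mu-\mu_-\|\approx0,\qquad\operatorname{tr}C\approx U,\qquad\eta^2+\|\mu\|^2\approx1-\tau. \tag{18}
$$

Put $\widehat W=\mathbb E[W\mid\mathcal D]$, $\widehat g_i=\mathbb E[g_i\mid\mathcal D]$ and $L_i=-\operatorname{Cov}(a_i^\top x,g_i\mid\mathcal D)/\sigma_p$. Use $\sigma_pg_1=W-Z$, (17), and the laws of total expectation and covariance to get
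$$
\mathbb E[Z\mid\mathcal D]\approx\frac U\tau\widehat W,\qquad\frac{\widehat g_1}{\sigma_p}\approx\frac{\widehat W}\tau,\qquad L_1\approx\frac U\tau\Big(1-\frac{\operatorname{Var}(W\mid\mathcal D)}\tau\Big). \tag{19}
$$

By (17) and (T3), we may compute $\widehat W$ and $\operatorname{Var}(W\mid\mathcal D)$ as if $T_1\sim\mathcal N(\omega,\tau)$ given $\mathcal G$. In that Gaussian model, the posterior variance averaged over the label is at most $\tau$. It is also continuous in $(\omega,\tau)$, again by (T3). Given $\mathcal D_-$, the variable $\omega$ is centered Gaussian with variance $\eta_p^2+\|\mu_-\|^2\approx1-\tau$. Definition (2) now yields
$$
\mathbb E[L_1\mid\mathcal D_-]\approx\frac U\tau K(1-\tau). \tag{20}
$$

### C. The Fixed-Point Equation

Let $\mathbf A$ be the matrix with rows $a_i^\top$, and set
$$
q=\frac d{u_p}x-\frac{\mathbf A^\top g}{\sigma_p}-\sqrt{\epsilon_pd}\,\zeta.
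$$
Given $(\mathbf A,o)$, the vectors $q,x,T,h$ are jointly Gaussian, and $q$ is uncorrelated with $(T,h)$. It follows that $\mathbb E[q\mid\mathcal D]=0$ and $\mathbb E[q^\top x\mid\mathcal D]=d$. Written out, these identities are
$$
\frac d{u_p}\mu=\frac{\mathbf A^\top\widehat g}{\sigma_p}+\sqrt{\epsilon_pd}\ \mathbb E[\zeta\mid\mathcal D],\qquad1=\Big(\frac1{u_p}+\epsilon_p\Big)\operatorname{tr}C+\frac1d\sum_iL_i. \tag{21}
$$
Let $\chi=1-H$ on $[0,u]$, with $H$ as in (9), and extend $\chi$ continuously by constants. Multiply the second identity by $\chi(\operatorname{tr}C)$ and take expectations. Exchangeability of the samples, (18) and (20) give $\mathbb E\chi(U)^2\to0$. So $U$ approaches the solution set of (9), and (18) proves (ii).

### D. The Convex Program

For a monotone link, Part C and Lemma 2 give $U\to V$ and $\tau\to1-m$. By (T3) and (19),
$$
\widehat g_1/\sigma_p\approx\psi(y_1,\omega),\qquad\eta_p'o_1+a_1^\top\mu\approx\omega+V\psi(y_1,\omega).
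$$
Define $r_i=\ell_*'(y_i;\eta_p'o_i+a_i^\top\mu)+\widehat g_i/\sigma_p$. Equation (5) and the Lipschitz bound of Lemma 2 give $r_1\approx0$.

We next check uniform integrability. We have $|\ell_*'(y;0)|\le(1+V/\sigma^2)|\psi(y,0)|$, so it suffices to bound the moments of $\psi(y_1,0)$.

In the model of (2), $\psi(y,\omega)$ is a conditional expectation of a Gaussian variable, and $|\psi(y,0)-\psi(y,\omega)|\le|\omega|/(1-m)$. Thus $\psi(\varphi(N),0)$ has all moments. Given $x$, the variable $T_1$ is centered Gaussian with variance $\eta_p^2+\|x\|^2+\sigma_p^2$. With probability tending to one, this variance lies in $[1/2,3/2]$. On that event, the density ratio of $T_1$ to $N$ is bounded in $L^2$, so the moments of $r_1$ are bounded. By exchangeability, $\|r\|^2/n\to0$ in probability.

The first identity in (21) gives
$$
\nabla J(\mu)=\frac{\mathbf A^\top r}p+\Big(\frac1v-\frac d{pu_p}\Big)\mu+\frac{\sqrt{\epsilon_pd}}p\,\mathbb E[\zeta\mid\mathcal D].
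$$
Each term tends to zero, because $\|\mathbf A\|_{\rm op}=O_P(\sqrt p)$, $d/(pu_p)\to1/v$ and $\epsilon_p\to0$. Since $J$ is $1/v$-strongly convex, $\|\widehat x-\mu\|\le v\|\nabla J(\mu)\|\to0$. This proves (iii). ∎

## References

[1] O. Dhifallah and Y. M. Lu, "Phase transitions in transfer learning for high-dimensional perceptrons," arXiv:2101.01918, 2021.

[2] Y. Dar and R. G. Baraniuk, "Double double descent: On generalization errors in transfer learning between linear regression tasks," arXiv:2006.07002, 2020.

[3] P. Ju et al., "Generalization performance of transfer learning: Overparameterized and underparameterized regimes," arXiv:2306.04901, 2023.

[4] B. Liao, Y. Meng, and C. Monz, "Parameter-efficient fine-tuning without introducing new latency," in *Proc. ACL*, 2023.

[5] C. Zhou, T. Jacobs, A. Gadhikar, and R. Burkholz, "Pay attention to small weights," arXiv:2506.21374, 2025.

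[6] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," *Proc. Natl. Acad. Sci. USA*, vol. 116, 2019; arXiv:1708.03395.

[7] D. Bean, P. J. Bickel, N. El Karoui, and B. Yu, "Optimal M-estimation in high-dimensional regression," *Proc. Natl. Acad. Sci. USA*, vol. 110, 2013.

[8] M. Advani and S. Ganguli, "An equivalence between high dimensional Bayes optimal inference and M-estimation," in *Proc. NIPS*, 2016; arXiv:1609.07060.

[9] B. Aubin, F. Krzakala, Y. M. Lu, and L. Zdeborová, "Generalization error in high-dimensional perceptrons: Approaching Bayes error with convex optimization," in *Proc. NeurIPS*, 2020; arXiv:2006.06560.

[10] M. Talagrand, *Mean Field Models for Spin Glasses*, vol. I. Springer, 2011.

[11] M. Sáenz and P. Sur, "Characterizing finite-dimensional posterior marginals in high-dimensional GLMs via leave-one-out," arXiv:2601.00091, 2026.

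[12] V. N. Sudakov, "Typical distributions of linear functionals in finite-dimensional spaces of high dimension," *Soviet Math. Dokl.*, vol. 19, 1978.

[13] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[14] M. Payaró and D. P. Palomar, "Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[15] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, 1976.
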